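\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\def\bbeta{{\bm\beta}}
\def\bx{{\bm x}}
\def\bz{{\bm z}}
\def\btheta{{\bm\theta}}
\def\Var{\mathop{\rm Var}\nolimits}

\begin{document}
\title{\large\bf Sharp Heterogeneity Thresholds for Treatment Effects in Two-Way Probit Models with Smoothly Distributed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary responses are often matched in two directions at once, and the units in both directions can be very heterogeneous. We determine how much heterogeneity the estimation of a treatment effect can tolerate. The model is an $n\times n$ probit array with bounded regressors that are not additive in row and column. The row and column effects are independent, may be related to the regressors, and have unknown, smooth and overlapping densities of scale $\sigma\ge1$. We prove that the minimax error for the coefficients is of order $\min\{1,\sigma^{1/2}/n+\sigma^{3/2}/n^2\}$, so that uniformly consistent estimation is possible if and only if $\sigma=o(n^{4/3})$. A new estimator, which has no tuning parameter and estimates none of the effects, attains this rate for $\sigma\ge n^{2/5}$. It is asymptotically normal with feasible standard errors for $n^{2/5}\ll\sigma\ll n^{4/3}$. When the treatment is assigned by independent fair coins, the sign of its effect has a different threshold, $\sigma=n^{3/2}$. Between the two thresholds the sign of the effect can be learned but its size cannot.
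\end{abstract}

\section{Introduction}
A standard way to protect a treatment comparison from confounding is to compare responses that share an unobserved group effect. For matched pairs with binary responses this leads to the model
$$
Y_{ij}=I(\lambda D_{ij}+\bbeta'\bz_{ij}+\tau_i+\epsilon_{ij}>0),\qquad i=1,\dots,n,\quad j=1,2,
$$
where $D_{ij}$ is the treatment, $\bz_{ij}$ contains covariates and $\tau_i$ is the group effect. With logistic errors, conditioning on discordant pairs removes $\tau_i$ (Chamberlain, 1980). With normal errors and unrestricted effects there is no such device (Chamberlain, 2010). Gao {\it et al.} (2017) and Wang, Gao and Tang (2017) observed that large heterogeneity restores it. If $\tau_i$ has a smooth density of scale $\sigma\to\infty$, the distribution of a discordant pair becomes free of that density. Wang, Gao and Tang obtained consistency for $\sigma$ of order $n^{a}$, $0<a<1$, and asymptotic normality for $a=1/2$. A related extension of conditional logit is due to Magnac (2004).

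Many data sets are matched in two directions: patients and raters, students and test items, exporters and importers. The corresponding model is
\begin{equation}
Y_{ij}=I(\lambda D_{ij}+\bbeta'\bz_{ij}+\alpha_i-\gamma_j+\epsilon_{ij}>0),\qquad i,j=1,\dots,n,\label{M}
\end{equation}
with unobserved row effects $\alpha_i$ and column effects $\gamma_j$. These data do not split into independent groups.

When the effects in (\ref{M}) are treated as parameters, Fern\'andez-Val and Weidner (2016) and Dzemski (2019) corrected the bias of maximum likelihood for bounded indices. Yan {\it et al.} (2019) and Wang, Zhang and Yan (2022) allowed the effects to grow in related network models. Their conditions involve exponentials of the largest effect, and so permit at most logarithmic growth. For logistic errors, Charbonneau (2017), Graham (2017) and Jochmans (2018) eliminated the effects exactly by conditioning within sets of four units, called tetrads.

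When the effects are treated as normal random variables, in the spirit of Heckman (1978), (\ref{M}) is a crossed random effects model. Jiang (2013) proved consistency of maximum likelihood for models of this type, and Bellio {\it et al.} (2023) gave a scalable probit estimator. In both papers the variances are fixed. To our knowledge, the best rate under growing heterogeneity, and the point at which estimation becomes impossible, have not been found in either setting.

Two simple counts suggest an answer. If the effects have scale $\sigma$, about $n^2/\sigma$ cells have an outcome that is in doubt given the effects, which suggests a threshold at $\sigma=n^2$. Each row contains about $n/\sigma$ such cells from which to estimate its effect, which suggests $\sigma=n$. We show that neither is correct. Under the assumptions of Section 2, the threshold for the size of $\lambda$ is $n^{4/3}$. If the treatment is randomized by fair coins, the threshold for its sign is $n^{3/2}$. For both problems we find the optimal rate, up to constant factors, at every $\sigma\ge1$.

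The estimator and its asymptotic properties are given in Section 2, and the minimax rate in Section 3. Section 4 treats randomized experiments and Section 5 concludes. All proofs are in the Appendix.

\section{Probit Model and Estimator}
Write $\btheta=(\lambda,\bbeta')'$ and $\bx_{ij}=(D_{ij},\bz_{ij}')'$. We observe $(Y_{ij},\bx_{ij})$ for all $i,j\le n$, where $n\ge2$. The errors $\epsilon_{ij}$ are independent standard normal variables, independent of the regressors, the effects and the attributes introduced below. The parameter lies in $\Theta=\{\btheta:\|\btheta\|\le K\}$. A {\it tetrad} $T$ consists of two rows $i<k$ and two columns $j<l$, and we put
$$
\Delta_T=\bx_{ij}+\bx_{kl}-\bx_{il}-\bx_{kj}.
$$

{\bf Assumption 1:} $\bx_{ij}=\bx(U_i,V_j,\xi_{ij})$, where $(U_i)$, $(V_j)$ and $(\xi_{ij})$ are three independent i.i.d.\ collections of attributes, which need not be observed. Their laws and the function $\bx$ are fixed, $\|\bx_{ij}\|\le K$, and $E[\Delta_T\Delta_T']$ is positive definite.

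{\bf Assumption 2:} Given all the attributes, the $2n$ effects are independent, and $\alpha_i$ and $\gamma_j$ have densities
$$
\frac1\sigma h_1\Big(\frac{\cdot}{\sigma}\,\Big|\,U_i\Big)\qquad\mbox{and}\qquad\frac1\sigma h_2\Big(\frac{\cdot}{\sigma}\,\Big|\,V_j\Big),\qquad\sigma\ge1 .
$$
For a fixed $L\ge6$, each of the unknown densities $h=h_1(\cdot\,|\,u)$ and $h=h_2(\cdot\,|\,v)$ is twice continuously differentiable, satisfies $h,|h'|,|h''|\le L$, and is at least $1/L$ on $[-1,1]$.

Assumption 1 covers randomized treatments and dyadic covariates such as distances. Assumption 2 is a two-way form of the scale assumption of Gao {\it et al.} (2017). It allows confounding, since the effects and the regressors may depend on the same attributes. Throughout, $c$ and $C$ are positive constants depending only on $K$, $L$ and the design in Assumption 1. We write $a_n\ll b_n$ for $a_n/b_n\to0$.

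Let
$$
A_T=Y_{ij}Y_{kl}(1-Y_{il})(1-Y_{kj}),\qquad B_T=(1-Y_{ij})(1-Y_{kl})Y_{il}Y_{kj},\qquad W_T=A_T+B_T,
$$
and call $T$ {\it discordant} if $W_T=1$. The four effects of a discordant tetrad tend to be close together, and on such a short range their densities are nearly constant. Lemma A1 shows that, as $\sigma\to\infty$, the probability of $A_T=1$ given $W_T=1$ and the regressors tends to $p(\btheta'\Delta_T)$, where
\begin{equation}
p(t)=\frac{G(t)}{G(t)+G(-t)},\qquad
G(t)=\frac{E(t+2\epsilon)_+^3}{6}=\frac{(t^3+12t)\Phi(t/2)+(2t^2+16)\phi(t/2)}{6}\label{G}
\end{equation}
and $\epsilon\sim N(0,1)$. The link of Wang, Gao and Tang (2017) for pairs has the same form, with $E(t+\sqrt2\epsilon)_+$ in place of $G(t)$. Note that $p'>0$ and $p(-t)=1-p(t)$. We propose
\begin{equation}
\hat\btheta=\arg\max_{\btheta\in\Theta}\sum_T\Big\{A_T\,\btheta'\Delta_T-W_T\int_0^{\btheta'\Delta_T}p(u)\,du\Big\}.\label{E}
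\end{equation}
The criterion is concave, involves only discordant tetrads, and does not use $\sigma$, $h_1$ or $h_2$. Its gradient is
$$
S(\btheta)=\sum_T\psi_T(\btheta),\qquad\psi_T(\btheta)=\Delta_T\{A_T-W_T\,p(\btheta'\Delta_T)\}.
$$
This is the score of tetrad logit with $p$ in place of the logistic function. Define
$$
r_n=\frac{\sigma^{1/2}}{n}+\frac{\sigma^{3/2}}{n^2}.
$$

{\bf Theorem 1.} (Consistency) Under Assumptions 1 and 2, $E\|\hat\btheta-\btheta\|\le C(r_n+\sigma^{-2})$. In particular, $\hat\btheta$ is consistent if $1\ll\sigma\ll n^{4/3}$, and its risk is $O(r_n)$ if $\sigma\ge n^{2/5}$.

For inference, refer to rows and columns jointly as {\it units}, and write $T\sim T^*$ if the tetrads have at least two units in common, including the case $T=T^*$. Let
$$
\hat H=\sum_TW_T\,p'(\hat\btheta'\Delta_T)\Delta_T\Delta_T',\qquad
\hat\Sigma=\sum_{(T,T^*):\,T\sim T^*}\psi_T(\hat\btheta)\psi_{T^*}(\hat\btheta)' .
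$$

{\bf Theorem 2.} (Asymptotic Normality) Let Assumptions 1 and 2 hold, let $\btheta$ be a fixed interior point of $\Theta$, and let $n^{2/5}\ll\sigma\ll n^{4/3}$. Then $\hat\Sigma$ is positive definite with probability tending to one, and
$$
\hat\Sigma^{-1/2}\hat H(\hat\btheta-\btheta)\xrightarrow{\ d\ }N(0,I).
$$

The same standard errors thus apply on both sides of $\sigma=n$. The expected number of discordant tetrads containing a given row is of order $(n/\sigma)^3$. For $n\ll\sigma\ll n^{4/3}$, therefore, only a vanishing fraction of the units enters (\ref{E}).

\section{Optimality}
Let $R(n,\sigma)=\inf\sup E\|\tilde\btheta-\btheta\|$. The infimum is over all estimators $\tilde\btheta$, and the supremum is over $\btheta\in\Theta$ and all $h_1,h_2$ allowed by Assumption 2.

{\bf Theorem 3.} (Minimax Rate) Under Assumption 1, for all $n\ge2$ and $\sigma\ge1$,
$$
c\min(1,r_n)\le R(n,\sigma)\le C\min(1,r_n).
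$$
Hence $R(n,\sigma)\to0$ as $n\to\infty$ if and only if $\sigma=o(n^{4/3})$. The lower bound holds for $\lambda$ alone, even if the effects are known to be independent of the attributes and $N(0,s^2)$ distributed, with only $s\in[\sigma,2\sigma]$ unknown.

The last sentence gives a comparison with the normal random effects approach. For $\sigma\ge n^{2/5}$, no estimator built for that parametric model has a better minimax rate than $\hat\btheta$, even when that model is true.

The lower bound rests on the heat equation. Given the row effects, the likelihood of one column solves this equation, with the error variance playing the role of time. After an integration by parts, almost all information about the scale of $\btheta$ is seen to come from pairs of columns, and this information is at most of order $n^4/\sigma^3$.

For $\sigma<n^{2/5}$ the term $\sigma^{-2}$ in Theorem 1 is too large, and the upper bound uses a second estimator. It is based on a tetrad moment function that is insensitive to second order to errors in fitted effects, an explicit instance of the higher-order orthogonality studied by Bonhomme {\it et al.} (2024). This estimator uses $\sigma$, the constants in the assumptions and an exhaustive search. It serves to establish the rate and is not proposed for computation.

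\section{Application to Randomized Experiments}
In an experiment the first question is whether the treatment helps or harms. Code the two arms as $D_{ij}=\pm1/2$, so that $\lambda$ is the contrast between them.

{\bf Assumption 3:} The $D_{ij}$ are independent fair coins, independent of the collection of all $U_i$, $V_j$ and $\bz_{ij}$, the effects and the errors.

Define
$$
d_n=\frac{\sigma^{1/2}}n+\frac{\sigma}{n^{3/2}}.
$$

{\bf Theorem 4.} (Sign of the Effect) Let Assumptions 1--3 hold.
\begin{description}
\item (a) For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. For every $n$ and $\sigma$, some rule that does not use $h_1,h_2$ returns the sign of $\lambda$ with probability at least $1-\varepsilon$ whenever $|\lambda|\ge C_\varepsilon d_n$.
\item (b) For every $h_1,h_2$ and $(\lambda,\bbeta')'\in\Theta$, the total variation distance between the laws of the data under $(\lambda,\bbeta)$ and $(-\lambda,\bbeta)$ is at most $C|\lambda|/d_n$.
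\end{description}

So the sign of a fixed $\lambda\ne0$ can be found with probability tending to one if $\sigma\ll n^{3/2}$. If $\sigma\gg n^{3/2}$, no rule is asymptotically better than guessing, even when the laws of the effects are known. Table 1 collects the results.

\begin{table}[h]
\centering
\caption{Optimal orders for $\sigma=n^a$ under Assumptions 1 and 2. The last column also uses Assumption 3.}
\begin{tabular}{ccc}\hline
Heterogeneity & Minimax error for $\lambda$ & Smallest $|\lambda|$ with recoverable sign\\ \hline
$0\le a\le1$ & $n^{a/2-1}$ & $n^{a/2-1}$\\
$1<a<4/3$ & $n^{3a/2-2}$ & $n^{a-3/2}$\\
$4/3\le a<3/2$ & $1$ & $n^{a-3/2}$\\
$a>3/2$ & $1$ & none in $\Theta$\\ \hline
\end{tabular}
\end{table}

If $n^{4/3}\ll\sigma\ll n^{3/2}$, then with probability tending to one there is no discordant tetrad. The rows and columns can then be ordered so that the responses form a perfect staircase, which the effects alone fit without error. The sign of $\lambda$ is still recoverable, from the treatments assigned along the edge of the staircase.

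\section{Conclusion}
Large heterogeneity makes tetrad differencing available in the two-way probit model. Under Assumptions 1 and 2, the coefficients can be estimated uniformly consistently exactly when the spread of the effects is $o(n^{4/3})$. Under fair randomization, the threshold for the sign of the treatment effect is $n^{3/2}$. These results concern complete square arrays and are sharp in order, not in constants. Efficient constants, strongly rectangular or incomplete arrays, and finite-sample performance are not studied here.

\section*{Appendix. Proofs}
Put $\rho=n/\sigma$ and $N=n^4/\sigma^3=\sigma\rho^4$. Let $\mathcal X$ denote all the attributes, let $\eta_{ij}=\btheta'\bx_{ij}+\alpha_i-\gamma_j$, and let $\ell_T$ be the range of the four effects of $T$. Without an argument, $\psi_T$ and $S$ are evaluated at the true parameter. All $O(\cdot)$ terms are uniform over $\Theta$ and over the densities of Assumption 2.

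\medskip
{\bf Lemma A1.} Let $t=\btheta'\Delta_T$.
\begin{description}
\item (a) Given $\mathcal X$ and the effects, the means of $A_T$ and $B_T$, and their first two derivatives in $\btheta$, are $O(e^{-\ell_T})$.
\item (b) There is an $\mathcal X$-measurable $w_T\le C$, with $w_T\ge c$ once $\sigma$ exceeds a constant, such that
$$
E(A_T|\mathcal X)=\sigma^{-3}w_TG(t)+O(\sigma^{-5}),\qquad E(B_T|\mathcal X)=\sigma^{-3}w_TG(-t)+O(\sigma^{-5}).
$$
In particular, $E\psi_T=O(\sigma^{-5})$.
\item (c) Given $\mathcal X$ and any one effect of $T$, the mean of $\psi_T$ is $O(\sigma^{-4})$.
\end{description}

{\bf Proof:} Take rows and columns $1,2$. Write $\btheta'\bx_{ij}=a_i-b_j+(-1)^{i+j}t/4$ with bounded $\mathcal X$-measurable $a_i,b_j$, and set
$$
\zeta=(\alpha_1+a_1,\ \gamma_1+b_1,\ \alpha_2+a_2,\ \gamma_2+b_2).
$$
The conditional means in (a) are $Q_t(\zeta)$ and $Q_{-t}(-\zeta)$, where
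$$
Q_t(\zeta)=\prod_{k=1}^4\Phi(u_k+t/4),\qquad u_k=\zeta_k-\zeta_{k+1},\quad\zeta_5=\zeta_1 .
$$
In each of the two products some argument is at most $C-\ell_T/3$. The Gaussian decay of $\Phi$, $\phi$ and $\phi'$ at $-\infty$ gives (a).

Use the coordinates $u=(u_1,u_2,u_3)$ and $\bar\zeta=\sum_k\zeta_k/4$, which have Jacobian one. For independent standard normal $\epsilon_1,\dots,\epsilon_4$, the set $\{u:u_k+t/4>\epsilon_k,\ k\le4\}$ is a simplex of volume $(t-\sum_k\epsilon_k)_+^3/6$. Hence $\int Q_t\,du=G(t)$. Also, $Q_t$ is invariant under cyclic shifts of $\zeta$. The four integrals $\int(\zeta_k-\bar\zeta)Q_t\,du$ are therefore equal, and since they sum to zero they all vanish. The same statements hold for $Q_{-t}(-\zeta)$, with $G(-t)$.

Given $\mathcal X$, the density of $\zeta$ is $\sigma^{-4}\prod_k\tilde h_k(\zeta_k/\sigma)$, where each $\tilde h_k$ is a density of Assumption 2 translated by $O(1/\sigma)$. Expand it to first order around $(\bar\zeta,\dots,\bar\zeta)$ and integrate against $Q_t$. The constant term gives $\sigma^{-3}w_TG(t)$ with $w_T=\int\prod_k\tilde h_k$. Here $w_T\le L^3$, and $w_T\ge L^{-4}$ for large $\sigma$. The linear term vanishes. Each second partial derivative of the product is at most $L^3$ times an undifferentiated factor, which is integrable in $\bar\zeta$. By (a), the remainder is thus $O(\sigma^{-5})$. The same calculation applies to $B_T$, with the same $w_T$. Since $(1-p(t))G(t)=p(t)G(-t)$, the leading terms cancel in $E\psi_T$.

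For (c), fix $\zeta_m$ and replace the other three factors $\tilde h_k(\zeta_k/\sigma)$ by $\tilde h_k(\zeta_m/\sigma)$. The conditional means of $A_T$ and $B_T$ become $\sigma^{-3}G(\pm t)\prod_{k\ne m}\tilde h_k(\zeta_m/\sigma)+O(\sigma^{-4})$, and the leading terms cancel again. \hfill$\Box$

\medskip
Join two units if they lie in a common tetrad of a given list. The list is {\it connected} if the resulting graph on the units it covers is connected. Repeated tetrads are allowed.

\medskip
{\bf Lemma A2.} Let $m\ge2$.
\begin{description}
\item (a) If $T_1,\dots,T_m$ is connected and covers $\nu$ units, then for every partition $\mathcal P$ of $\{1,\dots,m\}$,
$$
\prod_{J\in\mathcal P}E\prod_{k\in J}W_{T_k}\le C_m\sigma^{-(\nu-1)} .
$$
The sum of these products over all such lists is therefore at most $C_m\sigma\rho^\nu$.
\item (b) For a unit vector $b$, the $m$th cumulant of $b'S$ is bounded in absolute value by
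$$
C_m\{\sigma(\rho^4+\rho^{3m})+\rho^{3m+1}/\sigma\}.
$$
The last term bounds the contribution of the lists covering $3m+1$ units.
\end{description}

{\bf Proof:} By H\"older's inequality and Lemma A1(a), the mean of $\prod_{k\in J}W_{T_k}$ given $\mathcal X$ and the effects is at most $C\exp(-\sum_{k\in J}\ell_{T_k}/m)$. Take a spanning forest of the graph of this sublist. At most three of its edges lie in any one tetrad. So the bound is at most $C$ times the product over edges of $e^{-d/(3m)}$, where $d$ is the distance between the two effects on the edge. Integrating out leaves one at a time gives a factor $C_m/\sigma$ for each edge. The forests of the different $J$ together connect all $\nu$ units, so they have at least $\nu-1$ edges. There are at most $C_mn^\nu$ lists, and (a) follows.

The $m$th cumulant is the sum over lists of the joint cumulants of $b'\psi_{T_1},\dots,b'\psi_{T_m}$. A disconnected list contributes zero by independence. A connected list has $4\le\nu\le3m+1$, and its joint cumulant is a fixed linear combination of products of moments indexed by partitions. As $\|\psi_T\|\le CW_T$, part (a) deals with $\nu\le3m$.

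If $\nu=3m+1$, the incidence graph between tetrads and units is connected with $4m+1$ vertices and $4m$ edges, so it is a tree. At least two tetrads then share just one unit with the rest of the list, and hence share no cell with it. In each product of moments, integrate out the three private units and the four cells of each of these two tetrads. By Lemma A1(c) this gives two factors $O(\sigma^{-4})$. The other $m-2$ tetrads contribute $O(\sigma^{-3(m-2)})$ by the argument for (a). The total is $O(n^{3m+1}\sigma^{-3m-2})=O(\rho^{3m+1}/\sigma)$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 1:} As $\Theta$ is bounded, we may assume that $\sigma$ is large and $r_n\le1$. Lemma A1(b) and Lemma A2(b) with $m=2$ give
$$
\frac{E\|S\|}{N}\le C\Big(\sigma^{-2}+\frac{\sigma^{3/2}}{n^2}+\frac{\sigma^{1/2}}n+\frac1{\sigma\sqrt n}\Big)\le C(r_n+\sigma^{-2}),
$$
where we used $2/(\sigma\sqrt n)\le\sigma^{-2}+n^{-1}$. Let $\Lambda=\sum_TW_T\Delta_T\Delta_T'$. Lemma A1(b) and Assumption 1 give $E\Lambda\succeq cNI$. By Lemma A2(a), the entries of $\Lambda$ have variance at most $C\sigma(\rho^4+\rho^7)=CN^2(N^{-1}+n^{-1})$. So $\Lambda\succeq cNI/2$ outside an event of probability at most $C(N^{-1}+n^{-1})\le Cr_n$. In that case the criterion (\ref{E}) is strongly concave on $\Theta$ with modulus of order $N$, because $p'$ is bounded away from zero on compact sets. Hence $\|\hat\btheta-\btheta\|\le C\|S\|/N$, and the bound follows. Finally, $\sigma^{-2}\le\sigma^{1/2}/n$ when $\sigma\ge n^{2/5}$. \hfill$\Box$

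\medskip
{\bf Proof of Theorem 2:} Put $\omega=\sigma(\rho^4+\rho^6)$, which is of order $N^2r_n^2$. We have $N\to\infty$, $\sigma\to\infty$ and $\rho/\sigma^2\to0$. Lemma A2(b) gives $\Var(b'S)\le C\omega$ for unit vectors $b$. We first show that $\Var(b'S)\ge c\omega$.

Since $|A_T-W_Tp(\btheta'\Delta_T)|\ge cW_T$, the diagonal terms of the variance sum to at least $cN$. For $\rho\le1$ the other terms sum to $O(\sigma\rho^5)=O(N\rho)$. This proves the claim for $\rho\le\rho_1$, where $\rho_1$ is a small constant.

For $\rho>\rho_1$, let $\mu(s)=N^{-1}E_{\btheta+sb}[b'S(\btheta)]$, with the laws of the effects held fixed. Lemma A1(a) gives $|\mu''|\le C$. With $t_s=(\btheta+sb)'\Delta_T$, Lemma A1(b) applied at $\btheta+sb$ gives, for small $s\ge0$,
$$
\mu(s)=n^{-4}\binom n2^2E\Big[w_T\{G(t_s)+G(-t_s)\}\,b'\Delta_T\{p(t_s)-p(t_0)\}\Big]+O(\sigma^{-2}).
$$
Thus $\mu(s)-\mu(0)\ge cs-C\sigma^{-2}$, and a small fixed $s$ shows that $\mu'(0)\ge c/2$ for large $n$. Even if the effects were observed, the Fisher information for $s$ would be at most $C\sum_{ij}Ee^{-|\eta_{ij}|}\le Cn^2/\sigma$. The Cram\'er--Rao inequality gives $\Var(b'S)\ge cN^2\sigma/n^2=c\sigma\rho^6$, and the claim follows.

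By Lemma A2(b), the $m$th cumulant of $b'S/\sqrt\omega$ is $O(N^{1-m/2})$ if $\rho\le1$ and $O(\sigma^{1-m/2})$ if $\rho\ge1$. It tends to zero for every $m\ge3$. Also $ES=O(N\sigma^{-2})=o(\sqrt\omega)$. Apply the method of cumulants (see Janson, 1988) and the Cram\'er--Wold device along subsequences on which $\Var(S)/\omega$ converges. This gives $\Var(S)^{-1/2}S\xrightarrow{d}N(0,I)$.

Next let $\Sigma_0$ be $\hat\Sigma$ evaluated at the true parameter. The difference $E\Sigma_0-\Var(S)$ has two parts. Covariances of tetrads sharing exactly one unit contribute $O(\rho^7/\sigma)$, and products of means over $T\sim T^*$ contribute $O(n^6\sigma^{-10})$. Both are $o(\omega)$. The variance of an entry of $\Sigma_0$ involves only connected lists of four tetrads on at most $11$ units. By Lemma A2(a) it is $O(\sigma(\rho^4+\rho^{11}))=o(\omega^2)$. Moreover,
$$
\|\hat\Sigma-\Sigma_0\|\le C\|\hat\btheta-\btheta\|\sum_{T\sim T^*}W_TW_{T^*}=o_p(\omega).
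$$
Hence $\hat\Sigma=\Var(S)+o_p(\omega)$.

By Theorem 1, $\hat\btheta-\btheta=O_p(r_n)$, so $S(\hat\btheta)=0$ with probability tending to one. As $\sum_TW_T=O_p(N)$, a Taylor expansion gives $S=\hat H(\hat\btheta-\btheta)+O_p(Nr_n^2)$. The remainder is $o_p(\sqrt\omega)$, which completes the proof. \hfill$\Box$

\medskip
Both lower bounds use the following consequence of the Cauchy--Schwarz inequality. If $\pi_t$ are distributions on a finite set, with absolutely continuous square roots and Fisher information $\mathcal I(t)$, then for $t_0<t_1$
\begin{equation}
\sum_y\Big(\sqrt{\pi_{t_1}(y)}-\sqrt{\pi_{t_0}(y)}\Big)^2\le\frac{t_1-t_0}4\int_{t_0}^{t_1}\mathcal I(t)\,dt.\label{H}
\end{equation}
In the next two lemmas the regressors are fixed, the effects are i.i.d.\ with the $N(0,\sigma^2)$ density $f$, and
\begin{equation}
Y_{ij}=I(\btheta_*'\bx_{ij}+\alpha_i-\gamma_j+\sqrt v\,\epsilon_{ij}>0),\qquad\btheta_*=(K/2,0,\dots,0)',\quad v\in[1/4,1].\label{SUB}
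\end{equation}
Given $\alpha=(\alpha_1,\dots,\alpha_n)$ the columns are independent. Column $j$ has likelihood
$$
q_j=\int f(\gamma)\prod_iF_{ij}(\gamma)\,d\gamma,\qquad F_{ij}(\gamma)=\Phi\big((2Y_{ij}-1)(\btheta_*'\bx_{ij}+\alpha_i-\gamma)/\sqrt v\big).
$$
Let $s_j=\nabla_\alpha\log q_j$ and $J_j=E(s_js_j'\,|\,\alpha)$.

\medskip
{\bf Lemma A3.} Let $g_i=\min\{\sigma,\min_{k\ne i}|\alpha_i-\alpha_k|\}$ and
$$
m_i=\frac1{1+g_i}+\sum_{k\ne i}e^{-|\alpha_i-\alpha_k|/2}.
$$
Then $J_j\preceq C\sigma^{-1}{\rm diag}(m_1,\dots,m_n)$ for every $j$. If $\rho\le1$, then $Em_i^2\le C\rho$.

{\bf Proof:} Drop the index $j$ and let $l_i=\partial\log F_i/\partial\alpha_i$. Given $\alpha$ and $\gamma$, the $l_i$ are independent and centred, with variances at most $Ce^{-|\alpha_i-\gamma|}$. The score $s$ is the mean of $(l_i)$ given $\alpha$ and the responses in the column. For any smooth compactly supported $\chi$ we have $\int(\chi f\prod_iF_i)'d\gamma=0$. So $(\chi f)'/f-\chi\sum_il_i$ has mean zero under the same conditioning. Adding it to $\sum_ib_il_i$ and using Jensen's inequality, we obtain for every $b\in\mathbb R^n$
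\begin{equation}
b'Jb\le\frac C\sigma\sum_i\int\{b_i-\chi(\gamma)\}^2e^{-|\alpha_i-\gamma|}d\gamma+\frac C\sigma\int\Big(\chi'^2+\frac{\chi^2}{\sigma^2}\Big)d\gamma.\label{V}
\end{equation}
Here we used $f\le1/\sigma$ and $f'^2/f\le C/\sigma^3$.

Fix a smooth $\chi_0$ with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Put $\chi_i(\gamma)=\chi_0((\gamma-\alpha_i)/g_i)$ if $g_i\ge1$, and $\chi_i=0$ otherwise. These functions have disjoint supports. Take $\chi=\sum_ib_i\chi_i$. Since $g_i\le\sigma$, the last integral in (\ref{V}) is at most $C\sum_ib_i^2/(1+g_i)$. For the other term, use
$$
(b_i-\chi)^2\le2b_i^2(1-\chi_i)^2+2\sum_{k\ne i}b_k^2\chi_k^2 .
$$
We have $\int(1-\chi_i)^2e^{-|\alpha_i-\gamma|}d\gamma\le C/(1+g_i)$. On the support of $\chi_k$, $k\ne i$, we have $|\alpha_i-\gamma|\ge|\alpha_i-\alpha_k|/2$, so that $\int\chi_k^2e^{-|\alpha_i-\gamma|}d\gamma\le2e^{-|\alpha_i-\alpha_k|/2}$. Summing gives $b'Jb\le C\sigma^{-1}\sum_im_ib_i^2$.

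Finally, $(1+g_i)^{-2}\le\sigma^{-2}+\sum_{k\ne i}(1+|\alpha_i-\alpha_k|)^{-2}$. Given $\alpha_i$, the other row effects are independent with density at most $1/\sigma$. Hence $Em_i^2\le C(\sigma^{-2}+\rho+\rho^2)\le C\rho$. \hfill$\Box$

\medskip
{\bf Lemma A4.} The Fisher information of the responses for $v$ in (\ref{SUB}) satisfies
$$
\mathcal I(v)\le C\min(n^2/\sigma,\ n^4/\sigma^3).
$$

{\bf Proof:} If the effects were observed, a cell would carry information at most $Ce^{-|\alpha_i-\gamma_j|}$, whose mean is $O(1/\sigma)$. This gives the first bound, which is the smaller one when $\rho\ge1$.

Let $\rho\le1$. We have $\partial_vF_{ij}=\frac12\partial^2_{\alpha_i}F_{ij}$, and $\alpha_i$ occurs in only one factor of $q_j$. So $\partial_vq_j=\frac12\sum_i\partial^2_{\alpha_i}q_j$, and therefore
$$
\partial_v\prod_jq_j=\frac12\sum_i\partial^2_{\alpha_i}\prod_jq_j-\Big(\sum_{j<l}s_j's_l\Big)\prod_jq_j .
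$$
Integrate against $\prod_if(\alpha_i)$, and integrate the first term by parts twice. This is legitimate because the $q_j$ have bounded derivatives. It shows that the score for $v$ is the conditional mean, given the responses, of
$$
\frac12\sum_i\frac{f''(\alpha_i)}{f(\alpha_i)}-\sum_{j<l}s_j's_l .
$$
The first sum has second moment $2n/\sigma^4$. Given $\alpha$, the $s_j$ are independent and centred, so the terms of the second sum are uncorrelated. By Lemma A3 its second moment is
$$
\sum_{j<l}E\,{\rm tr}(J_jJ_l)\le\frac{Cn^2}{\sigma^2}\sum_iEm_i^2\le\frac{Cn^4}{\sigma^3}.
$$
Jensen's inequality completes the proof. \hfill$\Box$

\medskip
{\bf Lemma A5.} If $1\le\sigma\le n^{2/5}$, there is an estimator with $E\|\tilde\btheta-\btheta\|\le C\sigma^{1/2}/n$ under Assumptions 1 and 2.

{\bf Proof:} We may assume that $n$ is large. Put $M=\lfloor n/(2L\sigma)\rfloor\ge cn^{3/5}$ and $\delta=M^{-1/2}\log n$. In this proof ``with high probability'' means outside an event of probability $O(1/n)$. Such events add only $O(1/n)$ to the risk. If the construction fails at any stage, set $\tilde\btheta=0$.

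{\it Step 1: finding blocks.} Assign the cells independently and uniformly to three folds. Let $Y^*_{ij}=3Y_{ij}$ on fold 1 and $Y^*_{ij}=0$ elsewhere. Given $\mathcal X$ and the effects, the $Y^*_{ij}$ are independent and bounded, with means $P_{ij}=\Phi(\eta_{ij})$. A {\it block} consists of $M$ rows and $M$ columns. On a block, let $\|\cdot\|$ be the Frobenius norm, and let $\mathcal Q$ be the set of arrays $\Phi(\vartheta'\bx_{ij}+a_i-b_j)$ with $\vartheta\in\Theta$ and real $a_i,b_j$.

The set $\mathcal Q$ has a $1/n$-net in the maximum norm with at most $e^{CM\log n}$ elements. To see this, sort the $2M$ numbers $a_i,b_j$, shrink every gap longer than $n$ to length $n$, translate into $[0,2Mn]$, and discretize. There are at most $n^{2M}$ blocks. By Hoeffding's inequality and a union bound, with high probability
$$
\langle Y^*-P,Q-P\rangle\le\tfrac14\|Q-P\|^2+CM\log n
$$
for all blocks and all $Q\in\mathcal Q$. Equivalently,
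\begin{equation}
\|Y^*-Q\|^2-\|Y^*-P\|^2\ge\tfrac12\|Q-P\|^2-CM\log n.\label{LS}
\end{equation}
Consider a block together with a fit $\hat P=\Phi(\hat\eta)\in\mathcal Q$ whose $a_i,b_j$ all lie in $[0,1]$. Call it {\it admissible} if
\begin{description}
\item (i) $\|Y^*-\hat P\|^2\le\inf_{Q\in\mathcal Q}\|Y^*-Q\|^2+M\log^2n$;
\item (ii) each row and each column of the block has at least $M/4$ cells in fold 2;
\item (iii) $\sum\Delta_T\Delta_T'\succeq c_0M^4I$, the sum being over the tetrads of the block with all four cells in fold 3.
\end{description}
Here $c_0$ is the least eigenvalue of $E[\Delta_T\Delta_T']$ divided by $1000L^8$.

With high probability there are $\lfloor\sigma\rfloor$ admissible blocks with no units in common. Indeed, by Chernoff's bound each interval $[k-1,k)$, $1\le k\le\lfloor\sigma\rfloor$, contains $M$ row effects and $M$ column effects. Take the first $M$ of each, with the fit $\hat P=P$. Then (i) follows from (\ref{LS}), and (ii) from Chernoff's bound. Given the intervals into which the effects fall, the selected $U_i$ and $V_j$ are independent, with densities at least $L^{-2}$ with respect to their original laws. The sum in (iii) thus has mean at least $3^{-4}L^{-8}\binom M2^2E[\Delta_T\Delta_T']$. By the bounded differences inequality, (iii) fails with probability at most $Ce^{-cM}$.

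Choose any such family of admissible blocks, using only the regressors, the folds and $Y^*$.

{\it Step 2: trimming.} In a chosen block, (i) and (\ref{LS}) give $\|\hat P-P\|^2\le CM^2\delta^2$. Write
$$
e_{ij}=\eta_{ij}-\hat\eta_{ij}=(\btheta-\vartheta)'\bx_{ij}+u_i-\tilde u_j .
$$
Since $\hat\eta$ is bounded, the block average of $\min(1,e_{ij}^2)$ is $O(\delta^2)$. The tetrad contrast of $e$ is $(\btheta-\vartheta)'\Delta_T$, which is bounded, so (iii) gives $\|\btheta-\vartheta\|\le C\delta$. It follows that $\min\{1,(u_i-\tilde u_j)^2\}$ has average $O(\delta^2)$. Pick a row whose own average is no larger, and subtract its $u_i$ from all the $u$'s and $\tilde u$'s. Then $\min(1,\tilde u_j^2)$ has average $O(\delta^2)$, and hence so does $\min(1,u_i^2)$.

Let $\hat\mu_i$ and $\mu_i$ be the averages of $Y_{ij}-\hat P_{ij}$ and of $P_{ij}-\hat P_{ij}$ over the fold 2 cells of row $i$ in the block. The responses in these cells have not yet been used. By (ii) and Hoeffding's inequality, with high probability $|\hat\mu_i-\mu_i|\le\delta$ for all rows of all chosen blocks. By (ii) and the preceding paragraph, $\sum_i\mu_i^2\le CM\delta^2$, and $\mu_i$ differs by $O(\delta)$ from the average of $\Phi(\hat\eta_{ij}+u_i)-\Phi(\hat\eta_{ij})$ over the same cells. Thus
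$$
|\mu_i|\ge c\min(1,|u_i|)-C\delta .
$$
Delete the $\lceil c_1M\rceil$ rows with the largest $|\hat\mu_i|$, and treat the columns in the same way. Take the constant $c_1$ so small that (iii) still holds with $c_0/2$. Every remaining row has $|\mu_i|\le C\delta$, hence $|u_i|\le C\delta$, and likewise for the columns. So $|e_{ij}|\le C\delta$ in every remaining cell.

{\it Step 3: estimation.} For a remaining cell $a$ in fold 3, put
$$
y_a=\frac{Y_a-\hat P_a}{\phi(\hat\eta_a)},\qquad\kappa_a=1-\frac{\hat\eta_ay_a}2 .
$$
Let $E_3$ denote expectation over the errors in fold 3, with everything else fixed. Then $E_3y_a=e_a-\hat\eta_ae_a^2/2+O(\delta^3)$ and $E_3\kappa_a=1-\hat\eta_ae_a/2+O(\delta^2)$. Consequently
\begin{equation}
E_3(\hat\eta_a\kappa_a+y_a)=\eta_aE_3\kappa_a+O(\delta^3).\label{O}
\end{equation}
For a fold 3 tetrad $T$ of a trimmed block, let $\varsigma_a=\pm1$ be the sign with which cell $a$ enters $\Delta_T$, and define
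$$
\Pi_T=\prod_{a\in T}\kappa_a,\qquad Z_T=\sum_{a\in T}\varsigma_a(\hat\eta_a\kappa_a+y_a)\prod_{a^*\in T,\,a^*\ne a}\kappa_{a^*} .
$$
The cells are independent under $E_3$, and $\sum_a\varsigma_a\eta_a=\btheta'\Delta_T$. So (\ref{O}) gives $E_3(Z_T-\Pi_T\btheta'\Delta_T)=O(\delta^3)$, while $E_3\Pi_T=1+O(\delta)$. Let $\tilde\btheta$ be the projection onto $\Theta$ of
$$
\Big(\sum\Pi_T\Delta_T\Delta_T'\Big)^{-1}\sum\Delta_TZ_T,
$$
where the sums run over all these tetrads.

The summands are bounded, there are at most $\sigma M^4$ of them, and each shares a cell with at most $4M^2$ others. Hence the entries of $\sum\Pi_T\Delta_T\Delta_T'$ and of $\sum\Delta_T(Z_T-\Pi_T\btheta'\Delta_T)$ have conditional variance $O(\sigma M^6)$. By (iii), the first sum is at least $c\sigma M^4I$ except with probability $O(\sigma^{-1}M^{-2})$. The risk is therefore at most
$$
C(\delta^3+\sigma^{-1/2}M^{-1}+n^{-1}).
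$$
This is $O(\sigma^{1/2}/n)$, because $\sigma\log^3n\le C\sqrt n$. \hfill$\Box$

\medskip
{\bf Proof of Theorem 3:} The upper bound follows from Theorem 1 for $\sigma\ge n^{2/5}$, from Lemma A5 for $\sigma\le n^{2/5}$, and from the boundedness of $\Theta$.

For the lower bound, divide the inequality in (\ref{SUB}) by $\sqrt v$. This gives model (\ref{M}) with parameter $\btheta_*/\sqrt v\in\Theta$ and $N(0,\sigma^2/v)$ effects, which satisfy Assumption 2 because $L\ge6$. By Lemma A4, $\mathcal I(v)\le C/r_n^2$ for every value of the regressors. Take $v_1=1$ and $v_0=1-c_2\min(1,r_n)$ with $c_2$ a small constant. By (\ref{H}), the two laws of the data are within total variation distance $1/2$. The two values of $\lambda$ differ by at least $c\min(1,r_n)$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) gives the result. \hfill$\Box$

\medskip
{\bf Proof of Theorem 4(a):} We choose $\rho_0<1$ below, depending on $\varepsilon$. If $\rho\ge\rho_0$, then $r_n\le(1+1/\rho_0)d_n$. The sign of the estimate of $\lambda$ from Theorem 3 then works, by Markov's inequality.

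Let $\rho<\rho_0$. Call the cells with $i,j\le n/2$ {\it test cells}. A test cell $(i,j)$ is {\it open} if there are no $k,l>n/2$ with $Y_{il}=Y_{kj}\ne Y_{kl}$. Let $O_i$ be the number of open cells in row $i$. The rule is the sign of
$$
\Gamma=\sum_{(i,j)\ {\rm open}}D_{ij}Y_{ij}/O_i .
$$
Call a test cell {\it close} if $|\alpha_i|\le\sigma/2$ and $|\alpha_i-\gamma_j|\le1$. Condition on the effects, all $\bz_{ij}$, and the responses outside the test cells. Openness is then determined, and the summands of $\Gamma$ are independent, with total variance at most $n$. Each has a mean with the sign of $\lambda$. For a close cell this mean is at least $c|\lambda|/O_i$ in absolute value. We need three counts.

First, the number of close cells has mean of order $n^2/\sigma$ and variance $O(n^2/\sigma+n^3/\sigma^2)$. It is therefore at least $cn^2/\sigma$ except with probability $O(\sigma/n^2+1/n)=O(d_n^2+d_n)$. This is small when $C_\varepsilon$ is large, because $d_n\le K/C_\varepsilon$.

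Second, suppose that a close cell has $Y_{il}=Y_{kj}\ne Y_{kl}$. Its own response then makes this tetrad discordant with conditional probability at least $c$. So a given cell is close and not open with probability at most $Cn^2\sigma^{-3}=C\rho^2/\sigma$.

Third, $E\{O_i\,I((i,j)\mbox{ is close})\}\le C/\sigma$. To see this, take another test cell $(i,j^*)$ and condition on $\mathcal X,\alpha_i,\gamma_j,\gamma_{j^*}$, with $|\alpha_i|\le\sigma/2$. Let $u=\min(|\alpha_i-\gamma_{j^*}|,\sigma/2)$. Divide the segment of length $u$ from $\alpha_i$ towards $\gamma_{j^*}$, which lies in $[-\sigma,\sigma]$, into five equal parts. Except with probability $2e^{-c\rho u}$, the second part contains some $\gamma_l$ and the fourth some $\alpha_k$, with $k,l>n/2$. For the first such $k$ and $l$ we have $Y_{il}=Y_{kj^*}\ne Y_{kl}$ except with probability $Ce^{-u}$. Thus $(i,j^*)$ is open with probability at most $Ce^{-c\rho u}$. Integrating over $\gamma_{j^*}$ and summing over $j^*$ gives at most $Cn\{(\sigma\rho)^{-1}+e^{-cn}\}\le C$, which proves the claim.

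By the last two counts, for $K_0\ge1$ the expected number of close cells that are not open or have $O_i>K_0$ is at most $C(\rho_0^2+1/K_0)n^2/\sigma$. Choose $\rho_0$ small and $K_0$ large, and apply Markov's inequality. With probability at least $1-\varepsilon/2$, the conditional mean of $\Gamma$ has absolute value at least
$$
c|\lambda|n^2/(K_0\sigma)\ge cC_\varepsilon\sqrt n/K_0 .
$$
For large $C_\varepsilon$, Chebyshev's inequality completes the proof. \hfill$\Box$

\medskip
{\bf Proof of Theorem 4(b):} Write $D$, $Y$ and $\bz$ for the full arrays and ${\rm MI}$ for mutual information. The law of $(Y,\bz)$ is the same under $\lambda$ and $-\lambda$, because $D$ and $-D$ have the same law. So the product of the laws of $D$ and $(Y,\bz)$ is also the same under both. By Pinsker's inequality it suffices to prove
$$
{\rm MI}(D;Y,\bz)\le C\lambda^2\min(n^2/\sigma,\ n^3/\sigma^2).
$$
Since the coins are independent, the chain rule bounds the left side by $\sum_{ij}{\rm MI}(D_{ij};Y,\bz,D_{-ij})$, where $D_{-ij}$ denotes the other coins. Each term can only increase if more variables are revealed. If an observation has laws $\pi^+$ and $\pi^-$ under the two values of a fair coin, the $\chi^2$ bound on relative entropy shows that its mutual information with the coin is at most
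$$
\frac12\sum\frac{(\pi^+-\pi^-)^2}{\pi^++\pi^-}\le\sum\big(\sqrt{\pi^+}-\sqrt{\pi^-}\big)^2 .
$$
Revealing all the effects therefore bounds each term by $C\lambda^2Ee^{-|\alpha_i-\gamma_j|}\le C\lambda^2/\sigma$.

For the other bound, reveal instead all $U$'s and $V$'s, all errors including $\epsilon_{ij}$, and all effects except $\alpha_i$ and $\gamma_j$. Given these variables and $\bz,D_{-ij}$, the two remaining effects are independent with densities at most $L/\sigma$. The other responses in row $i$ are determined by which of at most $n$ intervals contains $\alpha_i$, and similarly for column $j$. So the data are a function of the rectangle $R$ of the resulting grid that contains $(\alpha_i,\gamma_j)$, and of $I(\gamma_j<\alpha_i+t)$. Here $t$ is a known number plus $\lambda D_{ij}$.

Let $f_1,f_2$ be the two densities restricted to the sides of $R$, and let $\pi_R(t)$ be the probability of $R\cap\{\gamma_j<\alpha_i+t\}$. Then $\pi_R'(t)=\int f_1(a)f_2(a+t)\,da$, and
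\begin{align*}
\pi_R'(t)^2&=2\iint_{b<a}f_1(a)f_2(a+t)f_1(b)f_2(b+t)\,da\,db\\
&\le\frac{2L^2}{\sigma^2}\iint_{b<a}f_1(a)f_2(b+t)\,da\,db=\frac{2L^2}{\sigma^2}\,\pi_R(t).
\end{align*}
The same inequality holds for the complementary part of $R$. In particular, the square roots of these probabilities are Lipschitz in $t$. The derivative is nonzero only if the line $\gamma_j=\alpha_i+t$ meets the interior of $R$, which happens for at most $2n-1$ rectangles. The Fisher information for $t$ is thus at most $8nL^2/\sigma^2$. By (\ref{H}), each term is at most $2\lambda^2nL^2/\sigma^2$. Summing over the $n^2$ cells completes the proof. \hfill$\Box$

\section*{References}
\begin{description}
\item Bellio, R., Ghosh, S., Owen, A.B., Varin, C., 2023. Consistent and scalable composite likelihood estimation of probit models with crossed random effects. arXiv:2308.15681.
\item Bonhomme, S., Jochmans, K., Weidner, M., 2024. A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.
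\item Chamberlain, G., 1980. Analysis of covariance with qualitative data. {\sl The Review of Economic Studies.} {\bf 47}, 225--238.
\item Chamberlain, G., 2010. Binary response models for panel data: identification and information. {\sl Econometrica.} {\bf 78}, 159--168.
\item Charbonneau, K.B., 2017. Multiple fixed effects in binary response panel data models. {\sl The Econometrics Journal.} {\bf 20}, S1--S13.
\item Dzemski, A., 2019. An empirical model of dyadic link formation in a network with unobserved heterogeneity. {\sl The Review of Economics and Statistics.} {\bf 101}, 763--776.
\item Fern\'andez-Val, I., Weidner, M., 2016. Individual and time effects in nonlinear panel models with large $N$, $T$. {\sl Journal of Econometrics.} {\bf 192}, 291--312.
\item Gao, W., Bergsma, W., Yao, Q., 2017. Estimation for dynamic and static panel probit models with large individual effects. {\sl Journal of Time Series Analysis.} {\bf 38}, 266--284.
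\item Graham, B.S., 2017. An econometric model of network formation with degree heterogeneity. {\sl Econometrica.} {\bf 85}, 1033--1063.
\item Heckman, J., 1978. Dummy endogenous variables in a simultaneous equation system. {\sl Econometrica.} {\bf 46}, 931--959.
\item Janson, S., 1988. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. {\sl The Annals of Probability.} {\bf 16}, 305--312.
\item Jiang, J., 2013. The subset argument and consistency of MLE in GLMM: answer to an open problem and beyond. {\sl The Annals of Statistics.} {\bf 41}, 177--195.
\item Jochmans, K., 2018. Semiparametric analysis of network formation. {\sl Journal of Business and Economic Statistics.} {\bf 36}, 705--713.
\item Magnac, T., 2004. Panel binary variables and sufficiency: generalizing conditional logit. {\sl Econometrica.} {\bf 72}, 1859--1876.
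\item Tsybakov, A.B., 2009. {\sl Introduction to Nonparametric Estimation.} Springer, New York.
\item Wang, J., Gao, W., Tang, M.-L., 2017. Estimation of treatment effects for heterogeneous matched pairs data with probit models. arXiv:1711.02288.
\item Wang, Q., Zhang, Y., Yan, T., 2022. Asymptotic theory in network models with covariates and a growing number of node parameters. arXiv:2207.09861.
\item Yan, T., Jiang, B., Fienberg, S.E., Leng, C., 2019. Statistical inference in a directed network model with covariates. {\sl Journal of the American Statistical Association.} {\bf 114}, 857--868.
\end{description}

\end{document}
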